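\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\aopt}{\tilde{a}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Telescoping Proof of the Lower Regret Bound\\ for the Combinatorial Multi-Bandit Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the almost sure lower regret bound that Jacobs, Schmidt, Nicolas and Sch\"ulke stated for the \emph{Combinatorial Multi-Bandit Problem}. Each episode in which a given action is not applied contributes one term to a random series. The expectation of this series is bounded by a telescoping sum, so the series is almost surely finite. Together with the strong law of large numbers, this forces logarithmic exploration at all large horizons simultaneously. The bounds in probability and in expectation follow, including the single-bandit bound of Lai and Robbins.
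\end{abstract}

\section{Introduction}

We consider a learner who controls $n$ bandits, called \emph{actors}, at the same time. In every episode it selects one action per actor, observes all $n$ outputs, and earns a known function of these outputs. Jacobs et al.~\cite{jacobs20} introduced this model to describe the coordination of energy consumers. Their main theoretical result, Theorem~2 of~\cite{jacobs20}, says that the cumulative regret almost surely grows at least like $\rho(w^*)\log t$. Here $\rho(w^*)$ is the cost of the cheapest combination of assignments that explores every suboptimal action often enough. They support the result by a proof sketch, modeled on Lai and Robbins~\cite{lai85}, whose conclusion is a statement in probability.

\paragraph{Our contribution}

We prove the almost sure bound with the same constant, for arbitrary output spaces and objective functions, and without requiring a unique optimal assignment. The proof rests on one inequality, Lemma~\ref{lemma:main}, which holds for every action selection rule and for all horizons at once. The only probabilistic limit theorem we use is the ordinary strong law of large numbers. No tail probability is estimated, and neither the chain rule nor the data-processing inequality for the Kullback-Leibler divergence is needed.

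Two hypotheses are used in~\cite{jacobs20} without being repeated in the statement of the theorem: the rule is consistent, and a suboptimal action can be made optimal by moving its output distribution close to that of the optimal action. We state both in Section~\ref{sec:definition}, and we read the limit in the theorem as a lower limit. Examples in Section~\ref{sec:lowerbound} show that the statement is false if any of these three points is dropped. There we also give the form of the bound that does hold for arbitrary rules. Section~\ref{sec:management} checks the hypothesis on the distributions for the energy management objective.

\paragraph{Related work}

The closest argument is that of Lai and Robbins~\cite{lai85}, extended in~\cite{burnetas96,salomon11}. It fixes a horizon, considers the event that an action has been applied too rarely, and splits this event at a threshold for the likelihood ratio. One part is bounded by a change of measure and Markov's inequality, the other by a maximal form of the law of large numbers. The result is a bound in probability. An almost sure bound can be reached along this route by adding a Borel--Cantelli argument on a sparse sequence of horizons and interpolating between them. We retain the modified instance, the change of measure and the law of large numbers from~\cite{lai85}. One series replaces all the other steps.

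The simplest proof we know for the \emph{expected} regret is due to Garivier, M\'enard and Stoltz~\cite{garivier19}, and it is still the one used in recent work~\cite{balsubramani26,ramdas26}. It combines the chain rule, data processing and an estimate of the binary divergence. From it we take the idea of working directly with expected action counts in the modified instance. The bounds of Graves and Lai~\cite{graves97}, applied to combinatorial bandits by Combes et al.~\cite{combes15}, also concern the expected regret. A lower bound on the expectation does not imply an almost sure one.

Concerning almost sure behavior, Boone~\cite{boone23} shows by a change of measure that rules with sublinear expected regret apply every action infinitely often, and Fan and Glynn~\cite{fan22} prove strong laws for the regret of two specific algorithms. Deducing almost sure growth bounds from summable expectations is a familiar device; see Algoet and Cover~\cite{algoet88}, and the weighted sums of e-values in~\cite{ramdas26} for a related construction. Our weights are those of the classical Abel--Dini series. We are not aware of an earlier proof of the bandit bound that combines these ingredients as below.

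\section{Problem definition and notation}
\label{sec:definition}

Actor $i=1,\ldots,n$ has a finite action set $A^i$ and a measurable output space $O^i$. An \emph{instance} specifies a distribution $\Phi^i_j$ on $O^i$ for each actor $i$ and action $j\in A^i$. In episode $t$ an \emph{action selection rule} picks an \emph{assignment} $a_t\in A=A^1\times\cdots\times A^n$, using past observations and possibly its own random choices. Each actor then produces an independent output from the distribution of its action. Independence is implicit in the likelihood computation of~\cite{jacobs20}; we comment on correlated actors after the proof.

The reward is $r(o^1,\ldots,o^n)$, where $r$ is a measurable function with finite expectation under every assignment. We fix an assignment $\aopt$ of maximal expected reward and write $\eta(a,t)$ for the number of episodes $s\le t$ with $a_s=a$. The \emph{regret} of $a$ and the \emph{cumulative regret} are
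\[
\rho(a)=\EE[r(o)\mid\aopt]-\EE[r(o)\mid a],
\qquad
R(t)=\sum_{a\in A}\eta(a,t)\,\rho(a).
\]
Action $j$ of actor $i$ is \emph{suboptimal} if no optimal assignment uses it. For such an action put
\[
\kappa^i_j=\KL(\Phi^i_j,\Phi^i_{\aopt^i})\in(0,\infty].
\]
This number is positive, since otherwise $j$ could replace $\aopt^i$ in $\aopt$ without loss. We use the convention $1/\infty=0$.

The true instance belongs to a family $\mathcal F$ of possible instances. A \emph{modification in favor of} $(i,j)$ is an instance in $\mathcal F$ that arises from the true one by replacing only $\Phi^i_j$ with some $\Phi'$, and in which every optimal assignment gives action $j$ to actor $i$. The two hypotheses are as follows.

\begin{description}
\item[Consistency.] On every instance in $\mathcal F$, the rule satisfies $\EE[\eta(a,t)]=o(t^\alpha)$ for all $\alpha>0$ and all assignments $a$ that are not optimal in that instance.
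\item[Richness.] For each suboptimal action $j$ of an actor $i$ and each $d>\kappa^i_j$, some modification in favor of $(i,j)$ has $\KL(\Phi^i_j,\Phi')<d$.
\end{description}

Consistency is the precondition of Lemma~1 in~\cite{jacobs20}, which is applied there to the modified instance. Richness is the precise form of the choice of $\Phi'$ that opens their proof sketch. It corresponds to the continuity and denseness conditions of~\cite{lai85}.

\section{Lower regret bound}
\label{sec:lowerbound}

We first look at a single action $j$ of a single actor $i$. Let $N(t)$ count its applications in the first $t$ episodes, and let $\Phi=\Phi^i_j$. We write $\PP,\EE$ for the true instance and $\PP',\EE'$ for the instance in which $\Phi$ is replaced by a distribution $\Phi'$. The function
\[
g(t)=1+\EE'[\,t-N(t)\,]
\]
is deterministic and nondecreasing, with $g(0)=1$. The lemma says that a rule which rarely skips the action under $\Phi'$ has to keep applying it under $\Phi$.

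\begin{lemma}
\label{lemma:main}
For any action selection rule and any real $d>\KL(\Phi,\Phi')$, there is $\PP$-almost surely a finite (random) number $K$ such that
\begin{equation}
\label{eq:main}
t\le K\,g(t)^2\,e^{dN(t)}\qquad\text{for all }t\ge1.
\end{equation}
\end{lemma}

\paragraph{Proof}
Draw all outputs in advance, as in~\cite[Section~4.6]{lattimore20}. Let $X_m$ be the output revealed at the $m$-th application of our action, and let $U$ collect all other randomness. The $X_m$ are i.i.d.\ and independent of $U$, and only their distribution differs between the two instances. With $f=\mathrm d\Phi/\mathrm d\Phi'$, the law of $(U,X_1,\ldots,X_m)$ under $\PP$ therefore has density
\[
L_m=f(X_1)\cdots f(X_m),\qquad L_0=1,
\]
with respect to its law under $\PP'$. Under $\PP$ we have $0<L_m<\infty$ almost surely.

Let $I_s$ be the indicator of $a^i_s\ne j$. The event $B=\{I_s=1,\ N(s)=m\}$ is determined by $U,X_1,\ldots,X_m$, because the rule sees $X_{m+1}$ only after selecting the action for the $(m+1)$-th time. Hence $\EE[\mathbf 1_B/L_m]=\PP'(B,\,L_m>0)\le\PP'(B)$. Summing over $m$ gives
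\[
\EE\bigl[I_s/L_{N(s)}\bigr]\le\EE'[I_s]=g(s)-g(s-1).
\]
Consequently the series
\[
W=\sum_{s\ge1}\frac{I_s}{g(s)^2\,L_{N(s)}}
\]
is almost surely finite, since
\begin{equation}
\label{eq:telescope}
\EE[W]\le\sum_{s\ge1}\frac{g(s)-g(s-1)}{g(s)^2}
\le\sum_{s\ge1}\Bigl(\frac1{g(s-1)}-\frac1{g(s)}\Bigr)\le1 .
\end{equation}
By the strong law of large numbers, $\frac1m\log L_m\to\KL(\Phi,\Phi')<d$, so $C=\sup_m L_me^{-dm}$ is almost surely finite as well. As $g$ and $N$ are nondecreasing, the first $t$ denominators in $W$ are at most $Cg(t)^2e^{dN(t)}$. The first $t$ numerators add up to $t-N(t)$. Thus
\[
t-N(t)\le WC\,g(t)^2e^{dN(t)}.
\]
Adding $N(t)\le e^{dN(t)}/d$ gives Equation~\ref{eq:main} with $K=WC+1/d$.
\hfill$\Box$

\medskip

One episode can explore actions of several actors, so the constant in the regret bound is the value of a covering problem. Following~\cite{jacobs20}, a \emph{mixed assignment} is a function $w:A\to[0,\infty)$, and its regret is $\rho(w)=\sum_a w(a)\rho(a)$. It is \emph{feasible} if
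\begin{equation}
\label{eq:feasible}
\sum_{a:\,a^i=j}w(a)\ge\frac1{\kappa^i_j}
\qquad\text{for each actor $i$ and suboptimal action $j$.}
\end{equation}
Let $w^*$ be a feasible mixed assignment of least regret. It exists because this finite linear program is feasible and bounded below. In~\cite{jacobs20} the constraint is also written for actions that belong to an optimal assignment. These extra constraints do not change the value, as they are met at no cost by putting weight on that assignment (infinite weight where the divergence is zero).

\begin{theorem}
\label{thm:lowerbound}
Under the richness hypothesis, every consistent action selection rule satisfies
\[
\liminf_{t\to\infty}\frac{R(t)}{\log t}\ge\rho(w^*)\qquad\text{almost surely.}
\]
\end{theorem}

\paragraph{Proof}
Fix $\lambda>1$ and define $w_t(a)=\lambda\,\eta(a,t)/\log t$ for $t\ge2$. Consider a suboptimal action $j$ of actor $i$ with $\kappa^i_j<\infty$. Choose $d$ with $\kappa^i_j<d<\lambda\kappa^i_j$ and a modification in favor of $(i,j)$ with $\KL(\Phi^i_j,\Phi')<d$. No assignment with $a^i\ne j$ is optimal in the modification, so consistency gives $\log g(t)=o(\log t)$. Taking logarithms in Equation~\ref{eq:main}, we obtain almost surely
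\[
\sum_{a:\,a^i=j}w_t(a)=\frac{\lambda N(t)}{\log t}\ge\frac{\lambda-o(1)}{d}>\frac1{\kappa^i_j}
\qquad\text{for all large }t.
\]
There are finitely many constraints, and those with $\kappa^i_j=\infty$ are void. So almost surely $w_t$ is feasible for all large $t$, and then $\lambda R(t)/\log t=\rho(w_t)\ge\rho(w^*)$. Let $\lambda$ decrease to $1$ along a sequence.
\hfill$\Box$

\medskip

The bound in probability is an immediate consequence, and Fatou's lemma gives $\liminf_t\EE[R(t)]/\log t\ge\rho(w^*)$. For $n=1$ the constraints in Equation~\ref{eq:feasible} decouple, and $\rho(w^*)$ is the Lai--Robbins constant $\sum_j\rho(j)/\kappa^1_j$, summed over the suboptimal actions. The rest of this section discusses the scope of the theorem and is not needed for its proof.

\paragraph{Necessity of the hypotheses}

Take one actor with $r(o)=o$ and two actions with distributions $\mathcal N(0,1)$ and $\mathcal N(1,1)$. Here $\rho(w^*)=2$, while the rule that always selects the second action has $R(t)=0$. If $\mathcal F$ consists of all pairs of unit-variance Gaussians, richness holds and only consistency fails. If $\mathcal F$ consists of the pairs whose second mean is the larger, consistency holds and only richness fails. Neither hypothesis can therefore be omitted.

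The limit of $R(t)/\log t$ need not exist. On the first of these two families take a rule with logarithmic expected regret, such as UCB~\cite{lattimore20}. For each $k\ge3$, pause it after episode $2^{k!}$ and apply the first action $(k+1)!$ times. The pauses occupy $O(\log^2t)$ of the first $t$ episodes, so the new rule is consistent. On the instance above, $R(t)/\log t$ tends to infinity along the ends of the pauses. Along their starts its expectation is bounded, so its lower limit is almost surely finite by Fatou's lemma.

\paragraph{Arbitrary rules}

Every rule has a least exponent $\gamma\in[0,1]$ such that the condition in the definition of consistency holds for all $\alpha>\gamma$. Under richness alone,
\[
\liminf_{t\to\infty}\frac{R(t)}{\log t}\ge(1-\gamma)\,\rho(w^*)\qquad\text{almost surely.}
\]
This is trivial for $\gamma=1$. Otherwise take $p>1$ with $p\gamma<1$. Lemma~\ref{lemma:main} holds with $g^p$ in place of $g^2$, because the first sum in Equation~\ref{eq:telescope} is then at most $\int_1^\infty x^{-p}\,\mathrm dx<\infty$. It yields $dN(t)\ge(1-p\gamma-o(1))\log t$, so $w_t/(1-p\gamma)$ is eventually feasible. Now let $\lambda$ and $p$ decrease to $1$ along sequences. For a single bandit, the factor $1-\gamma$ was obtained in probability and in expectation by Salomon et al.~\cite{salomon11}.

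\paragraph{Correlated actors}

The proof of Lemma~\ref{lemma:main} uses only that the run is the same function of $U,X_1,X_2,\ldots$ in both instances, and that $X_m$ has no influence before the $m$-th application of the action. It therefore applies unchanged when the other outputs of that episode depend on $X_m$, provided the modification leaves the form of this dependence intact.

\section{Application to energy systems management}
\label{sec:management}

In the application of~\cite{jacobs20}, actor $i$ outputs a load reduction curve $l^i\in\mathbb R^H$, and the reward is $\min_{h}\sum_i l^i_h$. Suppose that the curves are Gaussian, $\Phi^i_j=\mathcal N(\mu^i_j,\Sigma^i)$, where each $\Sigma^i$ is positive definite and the unknown means range freely over an open subset of $\mathbb R^H$.

To check richness, give a suboptimal action $j$ of actor $i$ the new mean $\mu^i_{\aopt^i}+(\delta,\ldots,\delta)$ for a small $\delta>0$. Substituting $j$ for $\aopt^i$ in $\aopt$ now raises the expected reward by exactly $\delta$, while assignments that avoid $j$ keep their values. So this is a modification in favor of $(i,j)$. Its divergence $\KL(\Phi^i_j,\Phi')$ is a quadratic polynomial in $\delta$ with value $\kappa^i_j$ at $\delta=0$. Hence Theorem~\ref{thm:lowerbound} applies to every consistent rule in this model.

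\section{Summary and open problems}

The almost sure regret bound for the Combinatorial Multi-Bandit Problem follows from the finiteness of one random series. That finiteness gives the required exploration rate for each action, and the rescaled assignment counts are then a feasible solution of the covering problem that defines $\rho(w^*)$.

We have not addressed the question of matching upper bounds raised in~\cite{jacobs20}. The constant $\rho(w^*)$ accounts only for modifications that move one action close to the optimal action of the same actor. A sharp constant for general objective functions would also have to account for cheaper modifications of one action, as in~\cite{burnetas96}, and for joint modifications of several actions, as in~\cite{graves97}.

\begin{thebibliography}{99}

\bibitem{algoet88}
P.~H. Algoet and T.~M. Cover.
Asymptotic optimality and asymptotic equipartition properties of log-optimum investment.
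\emph{Annals of Probability}, 16(2):876--898, 1988.

\bibitem{balsubramani26}
A.~Balsubramani.
Instance-dependent sequential limits as an exact information ledger.
arXiv:2610.42133, 2026.

\bibitem{boone23}
V.~Boone.
The sliding regret in stochastic bandits: Discriminating index and randomized policies.
arXiv:2311.18437, 2023.

\bibitem{burnetas96}
A.~N. Burnetas and M.~N. Katehakis.
Optimal adaptive policies for sequential allocation problems.
\emph{Advances in Applied Mathematics}, 17(2):122--142, 1996.

\bibitem{combes15}
R.~Combes, M.~S. Talebi, A.~Proutiere, and M.~Lelarge.
Combinatorial bandits revisited.
In \emph{Advances in Neural Information Processing Systems}, 2015. arXiv:1502.03475.

\bibitem{fan22}
L.~Fan and P.~W. Glynn.
The typical behavior of bandit algorithms.
arXiv:2210.05660, 2022.

\bibitem{garivier19}
A.~Garivier, P.~M\'enard, and G.~Stoltz.
Explore first, exploit next: The true shape of regret in bandit problems.
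\emph{Mathematics of Operations Research}, 44(2):377--399, 2019.

\bibitem{graves97}
T.~L. Graves and T.~L. Lai.
Asymptotically efficient adaptive choice of control laws in controlled Markov chains.
\emph{SIAM Journal on Control and Optimization}, 35(3):715--743, 1997.

\bibitem{jacobs20}
T.~Jacobs, M.~Schmidt, S.~Nicolas, and A.~Sch\"ulke.
The Combinatorial Multi-Bandit Problem and its application to energy management.
arXiv:2010.16269, 2020.

\bibitem{lai85}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

\bibitem{lattimore20}
T.~Lattimore and C.~Szepesv\'ari.
\emph{Bandit Algorithms}.
Cambridge University Press, 2020.

\bibitem{ramdas26}
A.~Ramdas.
Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values.
arXiv:2612.15875, 2026.

\bibitem{salomon11}
A.~Salomon, J.-Y. Audibert, and I.~El~Alaoui.
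Regret lower bounds and extended Upper Confidence Bounds policies in stochastic multi-armed bandit problem.
arXiv:1112.3827, 2011.

\end{thebibliography}

\end{document}
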